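# A short proof of the greedy algorithms for two-dimensional knapsack problems with binary weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knapsack Problem, Binary Weights, Greedy Algorithm, Non-dominated Set, Connectedness

## Abstract

Gorski, Paquete and Pedrosa showed that greedy algorithms solve the two-dimensional knapsack problem with binary weights and positive integer profits, as well as its three-criteria version, whose efficient set is connected. We give a short, self-contained proof. Unused capacity is filled with dummy items of very small profit, after which efficiency amounts to two inequalities that every greedy step preserves. The proof also gives the exact number of non-dominated vectors and shows that the efficient set is connected under the insertion or removal of a single item.

## 1 Introduction

The multidimensional 0/1 knapsack problem is NP-hard, and its multicriteria counterpart may have exponentially many non-dominated vectors. Gorski, Paquete and Pedrosa [5] found that both difficulties disappear when there are two weight functions with values in $\{0,1\}$. For $n$ items with positive integer profits, their main result is as follows. After sorting, a greedy algorithm lists the non-dominated set of the three-criteria problem in constant time per vector, and so in $O(n^2)$ time, without producing a dominated vector. The same greedy rule solves the knapsack problems with equality or inequality constraints in linear time after sorting. Moreover, the efficient set is connected.

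Most of the work in [5] goes into deciding when the greedy algorithm has to stop. The grid of attainable weights is cut into three sectors, and fifteen lemmas and theorems describe how dominance propagates through them. Inequality constraints require nine further cases.

In this article we prove these results from two short lemmas. The first characterizes by two inequalities the sorted knapsacks that are best for their weight. The second shows that, once dummy items are added, being best for one's weight is the same as being efficient. The stopping rule is then immediate: *stop at the first dummy*. No sectors or propagation arguments are needed, and the explicit dominance criteria of [5] follow afterwards. Two conclusions are stronger than in [5]: the lower bound on the size of the non-dominated set becomes an exact formula, and connectedness holds for a smaller neighborhood.

The greedy rule, with its bases and super-items, is due to [5]. Rewarding slack to force efficiency is a known device in the $\varepsilon$-constraint method (see Ehrgott and Ruzika [1] and Mavrotas [6]). Our observation is that the rewarded slack can be written as additional items, so that the problem stays in the same class. Exchange and convexity arguments like that of our first lemma are standard. For one binary criterion, see Gabow and Tarjan [3], Gorski *et al.* [4] and Fukuda *et al.* [2]. As reported in [4], Seipp [7] proved connectedness for uniform matroids with one general and two binary criteria. We have not consulted that thesis or the journal version of [5], and our comparisons refer to the preprint of [5]. No result from these works is used in the proofs.

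Section 2 fixes the notation. Sections 3, 4 and 5 treat equality constraints, the three-criteria problem and inequality constraints, in this order. Section 6 contains final remarks.

## 2 Notation and Pre-Processing

Let $N$ be a set of $n$ items, where item $s$ has a positive integer profit $p(s)$ and a weight $w(s)=(w^1(s),w^2(s))\in\{0,1\}^2$. A *knapsack* is a finite set $S$ of items, and $p(S)$ and $w(S)$ are the sums over $S$. Vectors are compared componentwise, and $\mathbb N$ includes $0$.

**Definition 2.1 (The knapsack problems)** *Let $c=(c^1,c^2)\in\mathbb N^2$. Problem (2-KP$_=$) is to maximize $p(S)$ subject to $w(S)=c$. Problem (2-KP$_\le$) is to maximize $p(S)$ subject to $w(S)\le c$.*

**Definition 2.2 (The three-criteria problem)** *A knapsack $T$ dominates $S$ if $p(T)\ge p(S)$, $w(T)\le w(S)$ and $(p(T),w(T))\ne(p(S),w(S))$. A knapsack is efficient if none dominates it. Problem (2-MP) is to list the non-dominated set $\mathcal Z^{ND}=\{(p(S),w(S)) : S \text{ efficient}\}$.*

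We write $\mathcal G=\{w(S):S\subseteq N\}$, and $\mathcal S(c)$ for the set of optimal solutions of (2-KP$_=$). A knapsack is called *optimal*, with no problem named, if no knapsack of the same weight has a larger profit.

Items of weight $(0,0)$ belong to every optimal or efficient knapsack. We set them aside and assume that $n\ge1$ items remain. The pre-processing sorts the items of weights $(1,0)$, $(0,1)$ and $(1,1)$ into lists $R$, $U$ and $D$ of lengths $n_R$, $n_U$ and $n_D$, with profits

$$r_1\ge r_2\ge\cdots,\qquad u_1\ge u_2\ge\cdots,\qquad d_1\ge d_2\ge\cdots,$$

and computes their prefix sums. This takes $O(n\log n)$ time, with arithmetic operations counted at unit cost. We put $r_0=u_0=d_0=+\infty$, and we give every entry beyond the end of a list the value $-\infty$.

The *sorted knapsack* $[x,y,z]$ consists of the first $x$ items of $R$, the first $y$ of $U$ and the first $z$ of $D$. Its weight is $(x+z,y+z)$, and no knapsack with the same three counts has a larger profit. The knapsacks $[x,0,0]$ and $[0,y,0]$ are called *bases*.

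## 3 The greedy algorithm for Problem (2-KP$_=$)

This section uses only that the lists are sorted. It remains valid for real profits and infinite lists, which we need in Section 4.

**Lemma 3.1** *The knapsack $[x,y,z]$ is optimal if and only if*

$$d_{z+1}\le r_x+u_y \tag{1}$$

*and*

$$r_{x+1}+u_{y+1}\le d_z. \tag{2}$$

*Proof.* It suffices to compare with sorted knapsacks of the same weight. These are $[x-i,y-i,z+i]$, where $i$ runs through an interval of integers containing $0$. Passing from $i-1$ to $i$ changes the profit by $d_{z+i}-r_{x-i+1}-u_{y-i+1}$, which is non-increasing in $i$. Hence $i=0$ is best if and only if neither $i=1$ nor $i=-1$ is better. These two conditions are (1) and (2). If one of the two competitors does not exist, its inequality holds by the conventions on $\pm\infty$. □

A *greedy step* adds the weight $(1,1)$ in the more profitable of two ways. It takes either the next item of $D$ or the *super-item* formed by the next items of $R$ and $U$:

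$$[x,y,z]\ \longmapsto\ \begin{cases}[x,y,z+1] & \text{if } d_{z+1}>r_{x+1}+u_{y+1},\\ [x+1,y+1,z] & \text{otherwise.}\end{cases} \tag{3}$$

**Theorem 3.2** *Let $c\in\mathcal G$ and $t=\min\{c^1,c^2\}$. Then $t$ greedy steps from the basis $[c^1-t,c^2-t,0]$ give a knapsack in $\mathcal S(c)$. Thus (2-KP$_=$) is solved in $O(n)$ time after pre-processing.*

*Proof.* The basis exists, since $c^1-c^2=|S\cap R|-|S\cap U|$ for any $S$ of weight $c$. A step can call for a missing item only if $D$ and one of $R,U$ are used up. One weight coordinate then has its largest possible value, which cannot happen while both coordinates are below those of $c$.

A basis satisfies (1) and (2), because both right-hand sides are $+\infty$. Adding an item of $D$ preserves (1) by monotonicity, and the new inequality (2) holds by the test in (3). Adding a super-item preserves (2) by monotonicity, and the new inequality (1) holds by the same test. Lemma 3.1 completes the proof. □

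## 4 The greedy algorithm for Problem (2-MP)

Let $\varepsilon=1/(2n+1)$. The *padded instance* is obtained by appending infinitely many *dummies* of profit $\varepsilon$ to each of $R$ and $U$, with weights $(1,0)$ and $(0,1)$, respectively. The extended profit sequences $\bar r$ and $\bar u$ are still sorted, and every $c\in\mathbb N^2$ is now attainable. Let $K(c)$ be the optimal knapsack of weight $c$ that Theorem 3.2 constructs in the padded instance. Efficiency, $\mathcal G$ and $\mathcal S(c)$ always refer to the original instance.

A padded knapsack of weight $c$ consists of an arbitrary $T\subseteq N$ with $w(T)\le c$, together with dummies that fill the unused capacity. Its profit is

$$p(T)+\varepsilon h(T),\qquad\text{where } h(T)=c^1-w^1(T)+c^2-w^2(T). \tag{4}$$

If $c\le(n,n)$, then $0\le\varepsilon h(T)<1$.

### 4.1 Enumeration without filtering

**Lemma 4.1** *A knapsack $S\subseteq N$ is efficient if and only if it is optimal in the padded instance. In that case $K(w(S))$ contains no dummy.*

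*Proof.* Take $c=w(S)\le(n,n)$. Since $p(S)$ and $p(T)$ are integers, (4) exceeds $p(S)$ exactly when $p(T)>p(S)$, or $p(T)=p(S)$ and $h(T)>0$. As $w(T)\le w(S)$, this says that $T$ dominates $S$, which proves the equivalence. If $S$ is efficient, then $K(c)$ has the integer profit $p(S)$, so it contains no dummy by (4). □

Algorithm 1 therefore performs greedy steps in the padded instance and stops just before taking a dummy.

**Algorithm 1** Greedy algorithm for Problem (2-MP)

For each of the $n_R+n_U+1$ bases $[x,y,0]$ of the original instance, set $z=0$ and repeat the following steps.

1. Output $(p([x,y,z]),\,x+z,\,y+z)$.
2. If $d_{z+1}>\bar r_{x+1}+\bar u_{y+1}$, increase $z$ by one.
3. Otherwise, if $x<n_R$ and $y<n_U$, increase $x$ and $y$ by one.
4. Otherwise, go to the next basis.

**Theorem 4.2** *Algorithm 1 outputs each vector of $\mathcal Z^{ND}$ exactly once and outputs nothing else. After pre-processing, it takes constant time per vector and $O(n^2)$ time in total.*

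*Proof.* By Lemma 4.1, an efficient knapsack of weight $c$ exists if and only if $K(c)$ has no dummy, and then $K(c)$ is such a knapsack. Efficient knapsacks of equal weight have equal profit. Hence the dummy-free knapsacks $K(c)$ represent each vector of $\mathcal Z^{ND}$ exactly once.

The greedy runs from the bases of the padded instance visit each $K(c)$, $c\in\mathbb N^2$, exactly once. Steps only add items, so the dummy-free $K(c)$ are those reached from a dummy-free basis before the first dummy is taken. These are precisely the knapsacks visited by Algorithm 1. With the prefix sums, each iteration takes constant time, and there are at most $|\mathcal G|\le(n+1)^2$ iterations. □

This proves the main result. Each output comes with an efficient knapsack, encoded by $(x,y,z)$. The algorithm can be run in integers: since $2\varepsilon<1$, replacing $\varepsilon$ by $0$ does not change the test in Step 2.

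### 4.2 Dominance and the cardinality of $\mathcal Z^{ND}$

We next recover the explicit criteria of [5, Lemma 4.11, Theorems 4.12 and 4.16–4.18], although the algorithm no longer depends on them. For $c\in\mathcal G$ put

$$k=\max\{0,\ c^1-n_R,\ c^2-n_U\},\qquad x=c^1-k,\qquad y=c^2-k.$$

Every $S\subseteq N$ of weight $c$ has at least $k$ items of $D$. Hence $k\le\min\{n_D,c^1,c^2\}$, and $[x,y,k]$ is a knapsack of weight $c$ in the original instance. If $k\ge1$, then $x=n_R$ or $y=n_U$.

**Theorem 4.3** *Let $c\in\mathcal G$ and $S\in\mathcal S(c)$. If $k=0$ or $(x,y)=(n_R,n_U)$, then $S$ is efficient. If $k\ge1$ and $x<n_R$, the following are equivalent:*

(A) *$S$ is not efficient.*

(B) *Some knapsack in $\mathcal S(c^1,c^2-1)$ dominates $S$.*

(C) *$r_{x+1}\ge d_k$.*

*If $k\ge1$ and $y<n_U$, the same holds with $\mathcal S(c^1-1,c^2)$ in (B) and $u_{y+1}$ in (C).*

*Proof.* Suppose that $S$ is not efficient. By Lemma 4.1, $K(c)=[x',y',z']$ has a larger profit than $S$, so it contains a dummy. Thus $x'>n_R$ or $y'>n_U$, which gives $z'<k$. It follows that $k\ge1$, $x'>x$ and $y'>y$. Inequality (1) for $K(c)$ yields

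$$d_k\le d_{z'+1}\le\bar r_{x'}+\bar u_{y'}\le\bar r_{x+1}+\bar u_{y+1}.$$

For $(x,y)=(n_R,n_U)$ the right-hand side is $2\varepsilon<1$, which is impossible. This proves the first assertion. For $x<n_R$ it is $r_{x+1}+\varepsilon$, so (A) implies (C) by integrality.

Now assume (C). Then $[x,n_U,k]\in\mathcal S(c)$ by Lemma 3.1, because $d_{k+1}\le r_{x+1}\le r_x+u_{n_U}$ and $u_{n_U+1}=-\infty$. The knapsack $[x+1,n_U,k-1]$ has weight $(c^1,c^2-1)$ and profit $p(S)+r_{x+1}-d_k\ge p(S)$. This gives (B), which clearly implies (A). The last assertion follows by interchanging $R$ and $U$. □

**Corollary 4.4** *The number of non-dominated vectors is*

$$|\mathcal Z^{ND}|=(n_R+1)(n_U+1)+n_D+\bigl|\{(s,s')\in D\times(R\cup U):p(s)>p(s')\}\bigr|.$$

*Proof.* The points of $\mathcal G$ correspond bijectively to the original knapsacks $[x,y,k]$ with $k=0$, $x=n_R$ or $y=n_U$. We apply Theorem 4.3 to each point. Those with $k=0$ give the first term, and those with $k\ge1$ and $(x,y)=(n_R,n_U)$ give the second. The others contribute one vector for each pair $(k,x)$ with $x<n_R$ and $d_k>r_{x+1}$, and one for each pair $(k,y)$ with $y<n_U$ and $d_k>u_{y+1}$. □

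The first two terms form the lower bound of [5, Corollary 4.13], which is attained exactly when the third term vanishes. Taking $n_R=n_U=n/2$ shows that quadratic time is necessary in the worst case.

### 4.3 Connectedness

**Theorem 4.5** *Every non-empty efficient knapsack contains an item whose removal leaves an efficient knapsack. Hence any two efficient knapsacks are joined by a sequence of efficient knapsacks in which each step inserts or removes one item.*

*Proof.* An efficient knapsack takes the most profitable items of each list. After reordering items of equal profit, which does not change the profit sequences, we may write it as $[x,y,z]$. By Lemmas 3.1 and 4.1, a sorted knapsack in $N$ is efficient exactly when it satisfies (1) and (2) with $\bar r$ and $\bar u$.

If $z\ge1$ and $d_z\le\bar r_x+\bar u_y$, pass to $[x,y,z-1]$. It satisfies (1) by this assumption and (2) by monotonicity.

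Otherwise $\bar r_x+\bar u_y\le d_z$ and $(x,y)\ne(0,0)$, say $x\ge1$. Pass to $[x-1,y,z]$. It satisfies (1) by monotonicity, and (2) because $\bar r_x+\bar u_{y+1}\le\bar r_x+\bar u_y\le d_z$.

Repeating the removal joins every efficient knapsack to the empty one. □

Inserting or removing one item is a move in both the 2-change and the 2-exchange neighborhood of [5]. Theorem 4.5 therefore contains [5, Corollary 4.20 and Theorem 4.22].

## 5 The greedy algorithm for Problem (2-KP$_\le$)

A capacity larger than $n$ can be replaced by $n$, so we assume $c\le(n,n)$. The algorithm computes $K(c)$ and discards its dummies.

**Theorem 5.1** *The knapsack $S=K(c)\cap N$ solves (2-KP$_\le$) and is efficient. It is found in $O(n)$ time after pre-processing.*

*Proof.* The knapsack $S$ maximizes (4) over all $T\subseteq N$ with $w(T)\le c$. The integer part of (4) is $p(T)$, so $S$ also maximizes $p$. A knapsack dominating $S$ would be feasible and would have a larger value in (4). Computing $K(c)$ takes at most $n$ greedy steps. □

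The case distinctions in [5, Theorems 5.1–5.3] locate the weight of a solution in $\mathcal G$. Together with Theorem 4.3, the next statement does the same.

**Corollary 5.2** *Let $c\in\mathcal G$ with $c^1-n_R\le c^2-n_U$. Then $S=K(c)\cap N$ has weight $(c^1,c^2-j)$, where $j\ge0$ is least such that an efficient knapsack of this weight exists. The case $c^1-n_R\ge c^2-n_U$ is symmetric.*

*Proof.* Write $K(c)=[x,y,z]$, so that $x-n_R\le y-n_U$. If $x>n_R$, then $y>n_U$, and (1) gives $d_{z+1}\le2\varepsilon$. This forces $z=n_D$ and $c^1>n_R+n_D$, contrary to $c\in\mathcal G$. So all dummies of $K(c)$ have weight $(0,1)$, and $w(S)=(c^1,c^2-j)$ for some $j\ge0$. By Theorem 5.1, $S$ is efficient and dominates every knapsack of weight $(c^1,c^2-i)$ with $0\le i<j$. □

## 6 Discussion and conclusions

One invariant, the pair of inequalities (1) and (2), accounts for all three algorithms. For (2-KP$_=$) the greedy rule runs without dummies, for (2-MP) it stops at the first dummy, and for (2-KP$_\le$) the dummies are discarded at the end. Maintaining the invariant while removing items gives connectedness.

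The padding argument of Lemma 4.1 works for any number $m$ of binary weights, with one list of dummies per coordinate and $\varepsilon=1/(mn+1)$. The restriction to two weights enters in Lemma 3.1, where the sorted knapsacks of a fixed weight form a one-parameter family. This fails in general for $m\ge3$, and we make no claim about greedy algorithms in that case.
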